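# A short proof and a correction of the Kamiran–Calders accuracy–discrimination trade-off

Claude

*Autonomous unpublished manuscript*

**Abstract** Kamiran and Calders considered the following question. Given a finite dataset with two classes, one binary sensitive attribute and a perfect classifier, which classifiers cannot gain in accuracy or in non-discrimination without losing in the other? Their main theorem characterizes these classifiers by a linear equation, once among all classifiers and once among those that preserve the number of positive labels. We give a short proof, in which one explicit construction per case yields both directions of the characterization. The second characterization holds as published. The first holds as published for classifiers with non-negative discrimination, but can fail for negative discrimination. We give a counterexample with three objects and prove the exact equation for the whole range. The same proof covers atomless distributions and randomized classifiers.

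**Keywords** Classification · Discrimination-aware data mining · Demographic parity · Pareto optimality

## 1 Introduction

When the labels of a dataset favor one community over another, a classifier can close the gap only by making errors. Kamiran and Calders [4] quantified this cost. Their dataset has $d$ objects, of which $d_b$ belong to a deprived community and $d_w$ to a favored one. The *discrimination* $disc(C)$ of a classifier $C$ is its rate of positive predictions in the favored community minus its rate in the deprived one. A classifier is *DA-optimal* if it is Pareto optimal for high accuracy and low discrimination.

Write $err(C)$ for the accuracy that $C$ loses, and $red(C)$ for the discrimination that it removes, relative to a perfect classifier. Theorem 1 of [4] states that $C$ is DA-optimal among all classifiers iff

$$err(C)=\frac{\min(d_b,d_w)}{d}\,red(C), \tag{1}$$

and that, among the classifiers preserving the number of positive labels, $C$ is DA-optimal iff

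$$err(C)=2\,\frac{d_b}{d}\,\frac{d_w}{d}\,red(C). \tag{2}$$

The first statement needs a correction, as we show in Sect. 2. After the definitions in Sect. 3, we prove the second statement and the corrected first one in Sect. 4. Two choices keep the proof short.

1. **Net changes.** We record only the net change in the number of positives in each community. Errors that cancel each other then need no separate treatment.
2. **One construction for both directions.** For an arbitrary classifier we write down one that is at least as good and satisfies the equation. Necessity and sufficiency both follow from this.

For a finite dataset with a perfect classifier, we obtain the following:

(i) The characterization (2) holds without restriction.

(ii) Equation (1) always implies DA-optimality. The converse holds exactly when $d_b=d_w$ or $disc(C)\ge\delta$, for an explicit threshold $\delta\le 0$.

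(iii) Below $\delta$, the trade-off continues with slope $\max(d_b,d_w)/d$.

Section 5 discusses earlier work and the ideas we take from it.

## 2 Motivation

### 2.1 The original argument

The proof in [4] starts from the confusion matrices of the two communities and sets up an integer program in four variables. It then shows that an optimal classifier avoids two of the four kinds of error. When the number of positives is fixed, this takes two different exchanges, according to which of these two kinds is more frequent. The passage from the two remaining kinds of error to the equivalences is left to the reader.

For Eq. (1) with $d_b\ne d_w$, this last passage requires all errors to fit in the smaller community. They do not always fit.

### 2.2 A counterexample

*Example 1* Take one deprived object with label $-$ and two favored objects with label $+$. The perfect classifier has discrimination $1$. Let $C$ misclassify all three objects. It is the only classifier with the lowest possible discrimination, $-1$, so it is DA-optimal. Yet $err(C)=1$, whereas the right-hand side of (1) is $\frac13\cdot 2=\frac23$.

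Negative discrimination is expressly allowed in [4], in the discussion after Definition 4. Hence the first statement cannot be proved exactly as published. We will keep the full range of classifiers and add the missing term to the equation.

## 3 Problem statement: DA-optimal classifiers

Let $D$ be a set of $d$ objects, each labeled $+$ or $-$. The sensitive attribute splits $D$ into non-empty communities $D_b$ and $D_w$, of sizes $d_b$ and $d_w$. Let $n_b$ be the number of negative objects in $D_b$, and $p_w$ the number of positive objects in $D_w$.

As in [4, Sect. 4.1], every assignment of labels to the objects of $D$ is a classifier. The set of all of them is $\mathcal C_{all}$. The subset $\mathcal C^*_{all}$ consists of those that predict as many positives as $D$ contains. The perfect classifier $C^{Perf}$ reproduces the labels of $D$.

**Definition 1** The accuracy $acc(C)$ is the fraction of $D$ that $C$ labels correctly, and

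$$disc(C):=\frac{|\{X\in D_w\mid C(X)=+\}|}{d_w}-\frac{|\{X\in D_b\mid C(X)=+\}|}{d_b}.$$

We put $err(C):=acc(C^{Perf})-acc(C)$ and $red(C):=disc(C^{Perf})-disc(C)$.

**Definition 2** $C'$ *dominates* $C$ if $acc(C')\ge acc(C)$ and $disc(C')\le disc(C)$. It does so *strictly* unless both are equalities. A member of a class of classifiers is *DA-optimal* in that class if no member strictly dominates it.

Finally, define

$$\delta:=\begin{cases}p_w/d_w-1&\text{if } d_b\le d_w,\\ n_b/d_b-1&\text{if } d_b> d_w.\end{cases}$$

This is the lowest discrimination that can be reached by changing labels in the smaller community only. Note that $\delta\le0$.

## 4 Theoretical analysis of the trade-off

### 4.1 Perfect classifiers

**Theorem 1** *In the setting of Sect. 3:*

*(a) A classifier $C$ is DA-optimal in $\mathcal C_{all}$ iff*

$$err(C)=\frac{\min(d_b,d_w)}{d}\,red(C)+\frac{|d_b-d_w|}{d}\,\max\big(0,\ \delta-disc(C)\big). \tag{3}$$

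*If $disc(C)\ge0$, the last term vanishes and this is Eq. (1).*

*(b) A classifier $C\in\mathcal C^*_{all}$ is DA-optimal in $\mathcal C^*_{all}$ iff it satisfies (2).*

*Proof* In each part, call a member of the class a *solution* if it satisfies the equation. It suffices to show that **every member is dominated by a solution**. Indeed, a DA-optimal member then ties with a solution, and so is one. Conversely, a strictly dominated solution would be strictly dominated by another solution. This is impossible, because the right-hand side of the equation is a strictly decreasing function of $disc(C)$.

Let $C$ make $e$ errors. Compared with the labels of $D$, let it have $x$ more positives in $D_b$ and $y$ fewer positives in $D_w$, where $x$ and $y$ may be negative. Then

$$red(C)=\frac{x}{d_b}+\frac{y}{d_w},\qquad x\le n_b,\qquad y\le p_w,\qquad |x|+|y|\le e. \tag{4}$$

For $0\le i\le n_b$ and $0\le j\le p_w$, let $C_{i,j}$ misclassify $i$ negatives of $D_b$, $j$ positives of $D_w$, and nothing else. It has $err=(i+j)/d$ and $red=i/d_b+j/d_w$.

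(a) Assume $d_b\le d_w$; otherwise swap $b$ with $w$ and $+$ with $-$, which preserves $acc$, $disc$ and $\delta$. Spend the $e$ errors on $D_b$ first:

$$i:=\min(e,n_b),\qquad j:=\min(e-i,p_w).$$

Then $i+j=\min(e,n_b+p_w)$, so (4) gives $x\le i$ and $x+y\le i+j\le e$. Since $1/d_b\ge1/d_w$, it follows that $C_{i,j}$ dominates $C$. Moreover, $\delta-disc(C_{i,j})=j/d_w-(n_b-i)/d_b$. As $j=0$ or $i=n_b$, the maximum in (3) equals $j/d_w$. Both sides of (3) are therefore $(i+j)/d$, and $C_{i,j}$ is a solution.

(b) Membership of $\mathcal C^*_{all}$ means $x=y$. By (4), $C$ is dominated by $C_{t,t}\in\mathcal C^*_{all}$ with $t:=\max(x,0)$. This is a solution, since both sides of (2) are $2t/d$. □

We can now say exactly how much of the published statement about (1) is true.

**Corollary 1** *Every classifier satisfying (1) is DA-optimal in $\mathcal C_{all}$. A classifier $C$ that is DA-optimal in $\mathcal C_{all}$ satisfies (1) iff $d_b=d_w$ or $disc(C)\ge\delta$.*

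*Proof* Every $C$ is dominated by a solution of (3), so $err(C)$ is at least the right-hand side of (3). If $C$ satisfies (1), the non-negative last term of (3) must therefore vanish, and $C$ satisfies (3). The second claim is the condition for that term to vanish. □

The failure in Example 1 occurs in every dataset with positive discrimination and $d_b\neq d_w$. In such a dataset $n_b,p_w>0$, so $\delta>-1$. The unique classifier with discrimination $-1$ is then DA-optimal and violates (1).

### 4.2 Distributions and randomized classifiers

Kamiran and Calders also read $D$ as a probability distribution. Suppose that a perfect classifier exists and that both communities have positive probability. Read all counts as probabilities, so that $d=1$. The relations (4) remain true, and the proof above never uses integrality. It only needs the classifiers $C_{i,j}$ to exist for real $i$ and $j$. Hence Theorem 1 and Corollary 1 hold, with the same proofs, in the following two settings.

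1. **Atomless distributions, with measurable classifiers.** In an atomless probability space, a set of probability $p$ has measurable subsets of every probability in $[0,p]$ [8]. This provides $C_{i,j}$.
2. **Arbitrary distributions, with randomized classifiers.** Here the probabilities include the randomness of the classifier. Let $C_{i,j}$ flip each negative of $D_b$ with probability $i/n_b$ and each positive of $D_w$ with probability $j/p_w$, where $0/0:=0$.

Some assumption of this kind is needed.

*Example 2* Give the deprived object of Example 1 probability $0.4$, and the favored objects probabilities $0.1$ and $0.5$. Let $C$ misclassify only the lightest object. Among deterministic classifiers, the only other one that is at least as accurate is $C^{Perf}$, which discriminates more. So $C$ is DA-optimal, with discrimination $5/6$. But $err(C)=0.1\ne0.4\cdot\frac16$.

### 4.3 Imperfect classifiers

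Theorem 2 of [4] transfers the trade-off to an imperfect classifier by averaging over datasets. Our proof transfers too, once the averaging is specified.

Fix the objects and communities of a finite dataset, and a classifier $C$ with accuracy $a>1/2$. Draw the true labels uniformly from all labelings on which $C$ has accuracy $a$. Let $\mathcal C_C$ consist of the randomized classifiers that flip each prediction of $C$, independently of the true labels, with a probability depending only on that prediction and on the community. Let $\mathcal C^*_C$ consist of those that preserve the expected number of positive predictions. Accuracy and discrimination are taken in expectation, also in Definition 2. Let $\delta_C\le 0$ be the threshold $\delta$ computed with the predictions of $C$ as labels.

**Theorem 2** *In this setting, $C'\in\mathcal C_C$ is DA-optimal in $\mathcal C_C$ iff*

$$\frac{a-E[acc(C')]}{2a-1}=\frac{\min(d_b,d_w)}{d}\big(disc(C)-disc(C')\big)+\frac{|d_b-d_w|}{d}\max\big(0,\ \delta_C-disc(C')\big),$$

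*and $C'\in\mathcal C^*_C$ is DA-optimal in $\mathcal C^*_C$ iff*

$$\frac{a-E[acc(C')]}{2a-1}=2\,\frac{d_b}{d}\,\frac{d_w}{d}\big(disc(C)-disc(C')\big).$$

*Proof* By symmetry, $C$ is correct on each object with probability $a$. Flipping one prediction thus costs $(2a-1)/d$ in expected accuracy. So the left-hand side is the expected error rate of $C'$ when the predictions of $C$ are taken as the labels. As $2a-1>0$, this change of labels does not affect domination. The randomized classifiers $C_{i,j}$ of Sect. 4.2, built from these labels, lie in $\mathcal C_C$, and they lie in $\mathcal C^*_C$ when $i=j$. The proof of Theorem 1 therefore applies. □

## 5 Related work

The only earlier proof of the two equivalences that we know of is the one described in Sect. 2.1, and we are not aware of an earlier correction. Three lines of work are close to our argument.

In work on *relabeling*, the classifiers that we construct are familiar. Changing equally many labels in both communities, as $C_{t,t}$ does, is the Massaging technique [3,4]. Žliobaitė [12] restates Eq. (1) without proof and attributes the strategy of relabeling the smaller community to Kamiran, Calders and Pechenizkiy [5]. Lipton et al. [6] flip predictions greedily, in order of gap reduction per unit of accuracy lost. Our choice of $i$ and $j$ in part (a) is this greedy rule when the labels are known. Di Gennaro et al. [2] show, for a ratio measure of discrimination, that a small budget of flips is best spent entirely on one side.

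Among *lower bounds*, the closest is that of Zhao and Gordon [11]. They show that zero discrimination forces an error of at least $\frac{\min(d_b,d_w)}{d}|disc(C^{Perf})|$. They also treat approximate parity and construct an optimal randomized classifier. Their argument bounds the change in each community's positive rate by its error rate, which is the source of the last inequality in (4). This bound does not by itself identify the DA-optimal classifiers or give the constant in (2). The opening step of our proof, which turns the construction into an equivalence, is the standard complete class argument of decision theory [9].

In work on *Bayes-optimal fair classification*, optimal rules are shown to be group-wise thresholds [1,6], also by way of cost-sensitive risks [7] and the generalized Neyman–Pearson lemma [10]. Zeng et al. [10] prove that the trade-off curve is convex, which agrees with the two slopes in (3). These results allow noisy labels and are in that respect more general than ours. They rely on randomization or on distributions with densities. For deterministic classifiers on a finite dataset, one must still show that no DA-optimal classifier lies off the randomized frontier. The construction in Sect. 4.1 does this, and it needs none of these tools.

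## 6 Discussion and conclusion

We have derived the accuracy–discrimination trade-off for a perfect classifier from the counting relations (4) and one explicit dominating classifier per class. The integer program, the elimination of two kinds of error and the two exchanges of the original proof are not needed, and sufficiency requires no separate lower bound. With the number of positives fixed, the construction is just the choice $t=\max(x,0)$.

The argument also shows where the linear law for unrestricted classifiers ends. Each unit of discrimination removed costs $\min(d_b,d_w)/d$ in accuracy until the smaller community has no useful labels left to change, and $\max(d_b,d_w)/d$ afterwards. This change never happens at positive discrimination, so the published equation remains valid for all classifiers that reduce discrimination without reversing it.
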